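# Leveraging AdaBoost$_{\mathbb R}$ optimally on noisy domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weight update of Nock and Nielsen's AdaBoost$_{\mathbb R}$ never uses the leveraging coefficients, so these may be chosen once boosting is over. We ask which choice is best on a noisy domain, and answer up to constant factors. Suppose that the Bayes risk is at most $\varepsilon$, that the margins of the weak hypotheses are at most $\bar\mu<1$, and that boosting goes on until no hypothesis has any margin left. With the original coefficients, the worst limiting risk is $\Theta(\varepsilon^{\kappa_1})$, where the explicit exponent $\kappa_1$ falls from $1$ to $1/3$ as $\bar\mu$ grows. We give new coefficients with worst limiting risk $\Theta(\varepsilon^{\kappa_0})$, where $\kappa_0>\kappa_1$ falls from $1$ to $1/2$. No linear combination of the same hypotheses does better, even if the weak learner is optimal and the combination is chosen with knowledge of the distribution. A nonlinear vote always reaches the Bayes risk. We also find the sharp condition on the spread of the noise rates under which the original vote reaches it. Uniform class noise always satisfies this condition.

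*Keywords:* AdaBoost; Boosting; Leveraging coefficients; Bayes risk

## 1. Introduction

In discrete and real AdaBoost [5,18], one coefficient per round both reweights the examples and weights the weak hypothesis in the final vote. The weights are therefore a function of the vote. When they leave nothing to learn, the vote is half the log-odds of the classes [6].

AdaBoost$_{\mathbb R}$ [16] separates the two roles. Its update is linear in the weak hypothesis, and its leveraging coefficients can be computed after the last round. Nock and Nielsen present this as a numerical advantage, and report good behavior under noise. Their analysis, however, relies on a weak learning assumption that cannot hold forever on a noisy domain.

In this paper, we treat the delay as a freedom of design. *Given a run of AdaBoost$_{\mathbb R}$, how close to the Bayes risk can its hypotheses be leveraged, and by which coefficients?* As Cover and Hart did for nearest neighbors [3], we look for the worst limiting risk over domains with Bayes risk at most $\varepsilon$. Table 1 gives the answer.

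| Vote | Worst limiting risk | Exponent for $\bar\mu=0.5$ | $\bar\mu=0.9$ | $\bar\mu\to1$ |
|---|---|---|---|---|
| Original coefficients | $\Theta(\varepsilon^{\kappa_1})$ | 0.84 | 0.65 | 1/3 |
| Our coefficients | $\Theta(\varepsilon^{\kappa_0})$ | 0.88 | 0.75 | 1/2 |
| Best linear vote in hindsight | $\Theta(\varepsilon^{\kappa_0})$ | 0.88 | 0.75 | 1/2 |
| Nonlinear vote | $\varepsilon$ | 1 | 1 | 1 |

Table 1. Four ways to combine the same weak hypotheses, whose margins are at most $\bar\mu$.

In particular, the risk of AdaBoost$_{\mathbb R}$ is not within any constant factor of the Bayes risk, however small the margins are. With no bound on the margins, replacing the coefficient
$$\frac12\ln\frac{1+\mu}{1-\mu}\qquad\text{by}\qquad\frac13\ln\frac{(1+\mu)^2}{1-\mu}$$
improves a cube root of the Bayes risk to a square root, and no linear vote has a better exponent.

Definitions and earlier work are in Section 2. Section 3 proves the guarantees, Section 4 builds the domains that match them, and Section 5 concludes.

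## 2. Definitions and related work

Let $D$ be a distribution on $\mathcal X\times\{-1,+1\}$, which may be a population or a weighted sample. Write $p_\pm(x)=\Pr[y=\pm1\mid x]$. The risk of $F:\mathcal X\to\mathbb R$ is $\epsilon(F)=\Pr_D[\operatorname{sign}F(x)\ne y]$, with $\operatorname{sign}0=+1$. The Bayes risk is $\epsilon^*=\mathbf E\min\{p_+,p_-\}$.

AdaBoost$_{\mathbb R}$ is unaffected by rescaling or negating a weak hypothesis. We thus assume that each $|h_t|$ has essential supremum $1$, and that its *margin* $\mu_t$ is nonnegative. Starting from $w_1=D$, a *run* is given by
$$\mu_t=\mathbf E_{w_t}[yh_t(x)],\qquad w_{t+1}=w_t\times\frac{1-\mu_tyh_t(x)}{1-\mu_t^2}.\tag{1}$$
We assume $\mu_t<1$, which is automatic when $\epsilon^*>0$. Define
$$\alpha(\mu)=\operatorname{artanh}\mu,\qquad \ell(\mu)=-\tfrac12\ln(1-\mu^2)=\ln\cosh\alpha(\mu),\qquad A_\mu(a)=\ln\frac{1-\mu a}{1-\mu^2}.$$
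The original output is $H_T=\sum_{t\le T}\alpha_th_t$, with $\alpha_t=\alpha(\mu_t)$. Concavity of $A_\mu$ gives Lemma 2 of [16]:
$$A_\mu(a)\ge\ell(\mu)-\alpha(\mu)a\quad\text{for }|a|\le1,\text{ with equality at }a=\pm1.\tag{2}$$

The density of $w_{T+1}$ with respect to $D$ is $W_T(x,y)=\exp\sum_{t\le T}A_{\mu_t}(yh_t(x))$. Put
$$v_T^\pm(x)=p_\pm(x)W_T(x,\pm1),\qquad\gamma_T=\mathbf E|v_T^+-v_T^-|,\qquad\Phi_T=2\,\mathbf E\sqrt{v_T^+v_T^-}.$$
Thus $\gamma_T$ is the largest margin that any hypothesis can have on $w_{T+1}$. We call a run *complete* if $\gamma_T\to0$.

Let $\mathcal H$ be a class of normalized hypotheses. The choice $h_t\in\pm\mathcal H$ is *$\nu$-optimal* if $\mu_t\ge\nu\sup_{h\in\mathcal H}|\mathbf E_{w_t}[yh]|$, and *optimal* if $\nu=1$. The class is *rich* if every bounded measurable function is the limit in probability of a uniformly bounded sequence in its span. Indicators of boxes in $\mathbb R^n$ are an example. A *linear vote* of a run is a finite sum $\theta_0+\sum_t\theta_th_t$ with arbitrary real coefficients.

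The linear factor in (1) is an extreme case of the updates allowed by Littlestone and Warmuth [11]. It is also the average of AdaBoost's factor over a random rounding of $h_t$, as in Grossmann's probabilistic boosting [7]. RadoBoost [17] uses both (1) and $\alpha_t$. Tempered boosting [15] also distinguishes update coefficients from leveraging coefficients. The boosting guarantees in [7,15,17] rest on weak learning assumptions.

Without such assumptions, AdaBoost is known to minimize the exponential loss and, under suitable conditions, to approach the Bayes risk [1,2,14]. These results use the link between weights and vote, which (1) breaks. Long and Servedio [12] show that noise defeats convex potential boosters over a small class of hypotheses, and Mansour, Nock and Williamson [13] trace that failure to the model class. Our lower bounds hold over rich classes. We know of no earlier determination of the limiting risk of AdaBoost$_{\mathbb R}$ under noise.

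## 3. Our leveraging of AdaBoost$_{\mathbb R}$

For $0<\mu<1$ and $0\le b\le1$, let
$$P(\mu,b)=A_\mu(-b)+bA_\mu(1),\qquad Q(\mu,b)=A_\mu(b)+bA_\mu(-1).$$
These measure the growth of the log-weights of the two labels of an observation, when a prediction $-b$ is cancelled in the vote by a fraction $b$ of a prediction $+1$. Our exponents are
$$\kappa_i(\mu)=\min_{0\le b\le1}\frac{P(\mu,b)-ib\,\ell(\mu)}{Q(\mu,b)-ib\,\ell(\mu)},\qquad i\in\{0,1\}.\tag{3}$$
We leave (1) unchanged, and consider two new outputs:
$$L_T^{\kappa}=\frac1{1+\kappa}\sum_{t\le T}\ln\left(\frac{1+\mu_t}{(1-\mu_t)^\kappa}\right)h_t,\qquad G_T=\sum_{t\le T}\operatorname{artanh}(\mu_th_t).$$
Notice that $L_T^1=H_T$. Our choice is $\kappa=\kappa_0(\max_{t\le T}\mu_t)$, which is known only at the end of boosting. The vote $G_T$ is half the log-odds of a product of experts with probabilities $(1+y\mu_th_t)/2$. Edakunni, Brown and Kovacs [4] use experts of this form, with a different training rule.

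### 3.1. Basic properties

We first check that the usual weak learners over rich classes produce complete runs.

**Theorem 1.** *Suppose $\epsilon^*>0$.*

*(i) Every run satisfies $\sum_t\ell(\mu_t)\le-\ln\Phi_0<\infty$.*

*(ii) If $\mathcal H$ is rich, $\nu>0$, and $h_t$ is $\nu$-optimal for all large $t$, then the run is complete.*

**Proof.** We have
$$A_\mu(a)+A_\mu(-a)\ge2\ell(\mu)\tag{4}$$
by (2). Hence $\Phi_t\ge e^{\ell(\mu_t)}\Phi_{t-1}$. Since $\Phi_t\le\mathbf E[v_t^++v_t^-]=1$, part (i) follows. In particular, $\sum\mu_t^2<\infty$ and $\sup\mu_t<1$.

For (ii), restart the run from a later $w_t$, so that all rounds are $\nu$-optimal. Let $R_T=W_Te^{yH_T}$. The terms $A_{\mu_t}(yh_t)+\alpha_tyh_t$ of $\ln R_T$ are uniformly $O(\mu_t^2)$. So $R_T$ converges uniformly to a bounded positive function $R$.

Let $F$ be a combination of members of $\mathcal H$ whose coefficients have absolute sum $B$. From $e^{-z}\ge1-z$, we get
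$$\mathbf E_D[R_Te^{-yF}]=\mathbf E_{w_{T+1}}[e^{-y(F-H_T)}]\ge1-\frac{\mu_{T+1}}{\nu}\Big(B+\sum_{t\le T}\alpha_t\Big).$$
We now use an argument of Jones [10]. By Cauchy–Schwarz, $\sum_{t\le T}\alpha_t=O(\sqrt T)$, while square summability gives $\liminf\sqrt T\mu_{T+1}=0$. Therefore $\mathbf E_D[Re^{-yF}]\ge1$.

By richness, this holds for every bounded measurable $F$. Applying it to truncations of the pointwise minimizer gives
$$1\le2\,\mathbf E\sqrt{p_+R(x,+1)\,p_-R(x,-1)}=\lim_T\Phi_T.$$
Finally, Cauchy–Schwarz gives $\gamma_T^2\le(1-\Phi_T)(1+\Phi_T)$. □

**Lemma 1.** *Both $\kappa_0$ and $\kappa_1$ are strictly decreasing and tend to $1$ as $\mu\to0$. As $\mu\to1$, they tend to $1/2$ and $1/3$ respectively. Moreover, $\kappa_1<\kappa_0<1$, and every minimizer in (3) lies in $[1/2,1)$.*

**Proof.** Use $\ell\in(0,\infty)$ as the variable in place of $\mu$. Since $d\ell/d\mu=\mu/(1-\mu^2)$,
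$$\frac{\partial P}{\partial\ell}=2+b(1-b)\frac{1-\mu}{1+\mu b},\qquad\frac{\partial Q}{\partial\ell}=2+b(1-b)\frac{1+\mu}{1-\mu b}.\tag{5}$$
The numerator and denominator in (3) vanish at $\ell=0$ and have derivatives at least $1$. These derivatives differ by $O(\mu)$ as $\mu\to0$, uniformly in $b$. This gives the limit at $0$.

The ratio is $1$ for $b\in\{0,1\}$. For $0<b<1$, the numerator is strictly concave in $\ell$ and the denominator is strictly convex. The ratio then decreases strictly from $1$ to $(2-ib)/(2-ib+2b)$. Minimizing over $b$ gives the monotonicity and the limits at $1$, and shows that minimizers are interior.

For $0<b<1/2$, replacing $b$ by $1-b$ lowers the first derivative in (5) and raises the second. It also increases the amount $ib\ell$ subtracted from $P<Q$. Each change lowers the ratio, so minimizers are at least $1/2$. Finally, $0<b\ell<P<Q$ at a minimizer for $\kappa_0$, which gives $\kappa_1<\kappa_0$. □

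### 3.2. Guarantees for the three votes

The following bounds hold after any number of rounds, for any weak learner.

**Theorem 2.** *Suppose $\mu_1,\dots,\mu_T\le\bar\mu$, with $0<\bar\mu<1$. Let $(F,\kappa)$ be one of*
$$(H_T,\ \kappa_1(\bar\mu)),\qquad(L_T^\kappa,\ \kappa)\ \text{ with }0<\kappa\le\kappa_0(\bar\mu),\qquad(G_T,\ 1).$$
*Then*
$$\epsilon(F)\le\prod_{t\le T}(1-\mu_t^2)^{\kappa/(1+\kappa)},\tag{6}$$
$$\epsilon(F)\le\epsilon^*+\tfrac12(2\epsilon^*)^\kappa+\gamma_T.\tag{7}$$
*Furthermore, $\epsilon(G_T)\le\epsilon^*+\gamma_T$.*

The proof rests on an inequality for a single round.

**Lemma 2.** *Let $i\in\{0,1\}$ and $0<\kappa\le\kappa_i(\mu)$. Put $s_0=\ln\frac{1+\mu}{(1-\mu)^\kappa}$ and $s_1=(1+\kappa)\alpha(\mu)$. Then*
$$\kappa A_\mu(-a)-A_\mu(a)\le s_ia\qquad\text{for }|a|\le1.$$

**Proof.** Call the left side $f(a)$. By (2), $s_i=f(1)+i(1-\kappa)\ell$. We have $f(0)\le0$, and on $[0,1]$,
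$$f''(a)=\mu^2\big((1-\mu a)^{-2}-\kappa(1+\mu a)^{-2}\big)\ge0.$$
So $f(a)\le af(1)\le s_ia$ on $[0,1]$. For $a=-b\le0$, definition (3) gives
$$f(-b)+s_ib=\kappa(Q-ib\ell)-(P-ib\ell)\le0.\qquad\square$$

**Proof of Theorem 2.** In all three cases,
$$\kappa\ln W_T(x,-y)-\ln W_T(x,y)\le(1+\kappa)\,yF(x).$$
For $G_T$ this is an identity. For the other votes, sum Lemma 2 over the rounds with $\mu_t>0$, using $\kappa_i(\mu_t)\ge\kappa_i(\bar\mu)$.

Suppose $yF(x)\le0$, and write $W=W_T(x,y)$ and $W'=W_T(x,-y)$. Then $W\ge(W')^\kappa$. By (4), $WW'\ge\prod_t(1-\mu_t^2)^{-1}$. Together these give
$$W\ge\prod_{t\le T}(1-\mu_t^2)^{-\kappa/(1+\kappa)}\ge1.$$
Since $\mathbf E_DW_T=1$, Markov's inequality yields (6).

Now let $y$ be the Bayes class of $x$, and let $p\ge q$ be the conditional probabilities of $y$ and $-y$. The excess risk $\epsilon(F)-\epsilon^*$ is the integral of $p-q$ over the set where $\operatorname{sign}F(x)\ne y$. Put $v=\min\{pW,qW'\}$. On that set,
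$$p\le\frac vW+|pW-qW'|,\qquad\frac vW\le v^{1-\kappa}\Big(\frac v{W'}\Big)^{\kappa}\le v^{1-\kappa}q^\kappa.$$
We have $\mathbf Ev\le1/2$ and $\mathbf Eq=\epsilon^*$, so Hölder's inequality gives (7). For $G_T$, the inequality $W\ge\max\{1,W'\}$ gives directly $p-q\le pW-qW'$. □

By (6), all three votes keep an exponentially decreasing error under the weak learning assumption. By (7), they satisfy the upper bounds of Table 1 on complete runs. The value $\kappa=1/2$ is admissible for every $\bar\mu$, and gives the coefficient displayed in the introduction.

### 3.3. When the original coefficients are enough

Let $\Lambda(x)=\frac12\ln(p_+(x)/p_-(x))$. A noise rate $\eta\le1/2$ at $x$ corresponds to $|\Lambda(x)|=\frac12\ln\frac{1-\eta}\eta$. Define
$$d_b(\alpha)=b\alpha-\operatorname{artanh}(b\tanh\alpha),\qquad\Delta(\alpha)=\max_{0\le b\le1}d_b(\alpha).$$

**Theorem 3.** *Fix $0<\Lambda_-\le\Lambda_+<\infty$, and consider the domains with $\Lambda_-\le|\Lambda(x)|\le\Lambda_+$ almost surely.*

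*(i) If $\Lambda_->\Delta(\Lambda_+)$, then $\epsilon(H_T)\to\epsilon^*$ on every complete run.*

*(ii) If $\Lambda_-<\Delta(\Lambda_+)$, this fails for some complete run on a domain with two observations.*

**Proof.** With $\mu=\tanh\alpha$, the derivative of $d_b$ with respect to $\ell=\ln\cosh\alpha$ is $b(1-b^2)\mu/(1-b^2\mu^2)$. So $d_b$ is a nonnegative convex function of $\ell$ that vanishes at $0$.

Since $\Phi_0=\mathbf E[1/\cosh\Lambda]$, Theorem 1 gives $\sum_t\ell(\mu_t)\le\ln\cosh\Lambda_+$. By convexity,
$$|H_T-G_T|\le\sum_{t\le T}d_{|h_t|}(\alpha_t)\le\Delta(\Lambda_+)\sum_{t\le T}\frac{\ell(\mu_t)}{\ln\cosh\Lambda_+}\le\Delta(\Lambda_+).$$
Next, $v_T^+/v_T^-=e^{2(\Lambda-G_T)}$, and (4) gives $v_T^++v_T^-\ge2\sqrt{p_+p_-}\ge1/\cosh\Lambda_+$. Thus
$$\mathbf E|\tanh(\Lambda-G_T)|\le\gamma_T\cosh\Lambda_+.$$
On a complete run, $G_T\to\Lambda$ in probability, and (i) follows.

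For (ii), take $x_0$ with $\Lambda(x_0)=\Lambda_+$, and $x_1$ of mass $\xi$ with $\Lambda(x_1)=\Lambda_-$. Let $b$ attain $\Delta(\Lambda_+)$, and set $h_1(x_0)=1$ and $h_1(x_1)=-b$. Afterwards, choose optimally among all $\{-1,+1\}$-valued hypotheses. The run is complete by Theorem 1.

The later rounds leave $H_T-G_T$ unchanged, so $H_T(x_1)\to\Lambda_--d_b(\alpha_1)$. As $\xi\to0$, we have $\alpha_1\to\Lambda_+$. The limit is therefore negative for small $\xi$. □

Since $\Delta(\alpha)<\alpha$, uniform class noise of any rate in $(0,1/2)$ falls under (i). This is the noise of the XD6 experiments in [16]. Noise rates that vary between 10% and 43% also fall under (i), whereas the range from 1% to 20% falls under (ii).

## 4. Hard domains

Fix $\bar\mu\in(0,1)$, and write $\bar\alpha=\alpha(\bar\mu)$ and $\bar\ell=\ell(\bar\mu)$. Constants in asymptotic notation depend only on $\bar\mu$. An *$\varepsilon$-instance* consists of a finite domain with $0<\epsilon^*\le\varepsilon$, a finite rich class, and a complete run over that class with all margins at most $\bar\mu$.

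### 4.1. Prescribing a run

We build runs backwards, from weights that are balanced on every noisy observation. Choose $\mu_1,\dots,\mu_T\in(0,\bar\mu]$ with $\mu_T\ge\bar\mu/2$. For $z\in[-1,1]^T$, put
$$V_t(z)=\prod_{r=t}^T\frac{1-\mu_r^2}{1-\mu_rz_r},\qquad V_{T+1}=1.$$
On the cube $\{-1,+1\}^T$, this equals $\prod_{r\ge t}(1+\mu_rz_r)$. Let $u$ be uniform on the cube. Then $u_t=V_tu$ is a product distribution, whose $r$th coordinate has mean $e_{t,r}=\mu_r$ if $r\ge t$, and $e_{t,r}=0$ otherwise.

Choose a distribution $\pi$ on the cube with centered coordinates, such that each $\pi_t=V_t\pi$ has mass $1$. One possibility is $\pi=u$. Finally, choose a finite nonempty set $\mathcal A\subset[-1,1]^{T-1}\times\{-1,+1\}$. Let $m_t$ be the average of $V_t(sa)$ over $a\in\mathcal A$ and $s=\pm1$. Notice that $m_T=m_{T+1}=1$.

**Lemma 3.** *Suppose $\sum_{t\le T}m_t\le M$. Let $C=2M/(\bar\mu(1-\bar\mu))$ and $0<\tau\le1/(4C)$. There are a finite domain, a finite rich class $\mathcal H$, and a complete run over $\mathcal H$ with the following properties.*

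*(a) The first margins are $\mu_1,\dots,\mu_T$. All later choices are optimal and have margins at most $\bar\mu$.*

*(b) The only noisy observations are points $x_{a,s}$, for $a\in\mathcal A$ and $s=\pm1$, with*
$$D(x_{a,s},y)=\frac{\tau V_1(ysa)}{4|\mathcal A|}.$$
*We have $h_t(x_{a,s})=sa_t$ for $t\le T$, and $h_t(x_{a,s})=0$ for $t>T$.*

*(c) At each round $t\le T$, the members of $\mathcal H$ other than $h_1,\dots,h_T$ have absolute margin at most $\bar\mu/4$. For $r\le T$,*
$$\Big|\mathbf E_{w_t}[yh_r]-\tfrac12\big(e_{t,r}+\mathbf E_{\pi_t}z_r\big)\Big|\le C\tau(m_t+m_r).\tag{8}$$

**Proof.** Add $N=\lceil4/\bar\mu\rceil$ copies of the cube to the points $x_{a,s}$. Label all their points $+1$, and set $h_t(z)=z_t$ on each copy for $t\le T$. Let $\mathcal H$ consist of $h_1,\dots,h_T$, the indicators of the copies, and the indicators of single observations. This class is rich.

For $t<T$, put $c_t=(m_{t+1}-m_t)/(\mu_t\mu_T)$. From $|V_{t+1}-V_t|\le V_t\mu_t/(1-\mu_t)$, we get $|c_t|\le Cm_t/M$, and so $\sum|c_t|\le C$.

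For $t\le T+1$, define $w_t(x_{a,s},y)=\tau V_t(ysa)/(4|\mathcal A|)$. On each copy, define
$$w_t(z,+1)=\frac1N\Big[\tfrac12\pi_t(z)+\Big(\tfrac12-\tau+\tau z_T\sum_{r<T}c_rz_r\Big)u_t(z)\Big].$$
These weights are positive because $\tau(1+C)<1/2$. The noisy points have mass $\tau m_t$. The copies have total mass
$$1-\tau+\tau\mu_T\sum_{t\le r<T}c_r\mu_r=1-\tau m_t.$$
So each $w_t$ is a distribution. By construction, $w_{t+1}=w_t(1-\mu_tyh_t)/(1-\mu_t^2)$. Summing this identity gives $\mathbf E_{w_t}[yh_t]=\mu_t$. We thus have the first $T$ rounds of a run on $D=w_1$.

For (c), an indicator has absolute margin at most $\max\{1/N,\tau M\}\le\bar\mu/4$. The terms in $\pi_t$ contribute $\frac12\mathbf E_{\pi_t}z_r$ to the margin of $h_r$. The rest of $w_t$ has mass $1/2$, and we integrate $yh_r-e_{t,r}$ against it. In absolute value, the noisy points contribute at most $2\tau m_t$. By independence under $u_t$, the copies contribute at most $\tau|c_r|$ if $r<T$, and at most $\tau\sum_j|c_j|\le C\tau m_T$ if $r=T$. This proves (8).

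Under $w_{T+1}$, the two labels of each noisy point have equal weights, and each $z_r$ is centered within each copy. From then on, choose the indicator of a heaviest copy. If this copy has weight $\omega$, the margin is $\omega$, and the update multiplies the copy's weight by $1-\omega$ relative to everything else. Both balance properties persist. Hence $h_1,\dots,h_T$ and the indicators of noisy points keep margin zero, and the choice is optimal.

By induction, the weights of the copies stay within a factor $2$ of one another, so $\omega\le2/N\le\bar\mu/2$. The run is complete by Theorem 1. □

We shall use the lemma with $M$ and $\tau$ depending only on $\bar\mu$. Given a linear vote $F$, put $Z(a)=\sum_{t=1}^T\theta_ta_t$. If $Z(a)\le0$, then $F(x_{a,+1})\le F(x_{a,-1})$, so $F$ misclassifies one of the two examples $(x_{a,s},s)$.

Suppose that a family of constructions, indexed by $n$, satisfies
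$$-\ln V_1(a)=nX+O(1),\qquad-\ln V_1(-a)=nY+O(1)\tag{9}$$
uniformly over $a\in\mathcal A$, for constants $0<X<Y$. By (b), $\epsilon^*=\Theta(e^{-nY})$. For each small $\varepsilon$, a suitable $n=Y^{-1}\ln(1/\varepsilon)+O(1)$ then gives an $\varepsilon$-instance on which every linear vote satisfies
$$\epsilon(F)\ge\Omega(\varepsilon^{X/Y})\times\Pr_{a\in\mathcal A}[Z(a)\le0].\tag{10}$$

### 4.2. No linear vote does better than ours

We use two facts about sampling without replacement.

* **Negative association** [9]. Let $(a_r)$ be a uniform permutation of a fixed vector. If nonnegative functions $f_r$ are all nondecreasing, or all nonincreasing, then $\mathbf E\prod f_r(a_r)\le\prod\mathbf Ef_r(a_r)$.
* **Hoeffding's comparison** [8, Theorem 4]. A continuous convex function of the sum of a sample has no larger expectation without replacement than with replacement.

**Theorem 4.** *For every small enough $\varepsilon$, there is an $\varepsilon$-instance, with optimal choices at all rounds, on which every linear vote has risk $\Omega(\varepsilon^{\kappa_0(\bar\mu)})$.*

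**Proof.** Let $b$ attain $\kappa_0(\bar\mu)$. For large $n$, put
$$T=n+1,\qquad k=\Big\lfloor\frac{nb}{1+b}\Big\rfloor,\qquad b'=\frac k{n-k}.$$
Then $b-O(1/n)\le b'\le b$. Let $\mathcal A$ consist of all vectors whose first $n$ entries are $k$ copies of $1$ and $n-k$ copies of $-b'$, and whose last entry is $\pm1$. Take $\pi=u$ and
$$\rho=1-\bar\mu^2(1-b)/8,\qquad\mu_t=\bar\mu\,(1-\rho^{T-t}/2).$$
For $r\le n$, fixed $s=\pm1$ and uniform $a\in\mathcal A$,
$$\mathbf E\,\frac{1-\mu_r^2}{1-s\mu_ra_r}=1-\frac{\mu_r^2(1-b')}{1+s\mu_rb'}\le\rho.$$
The factor with $r=T$ is independent of the others and has mean $1$. Negative association gives $m_t\le\rho^{T-t}$, so Lemma 3 applies with $M=1/(1-\rho)$.

*Optimality.* At round $t$, (8) bounds the absolute margin of $h_r$ by $2C\tau$ if $r<t$, and by $\mu_r+2C\tau\rho^{T-r}$ if $r>t$. In the second case, $\mu_t-\mu_r\ge\bar\mu(1-\rho)\rho^{T-r}/2$. Since $\mu_t\ge\bar\mu/2$, a small constant $\tau$ makes every $h_t$ optimal.

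*Masses.* We have $\sum_t(\bar\mu-\mu_t)=O(1)$ and $k=(n-k)b'$. Therefore
$$-\ln V_1(a)=(n-k)P(\bar\mu,b')+O(1)=\frac{nP(\bar\mu,b)}{1+b}+O(1).$$
The same holds for $-a$, with $Q$ in place of $P$. This is (9), with $X/Y=\kappa_0(\bar\mu)$.

*Arbitrary coefficients.* It remains to bound $\Pr[Z\le0]$ from below, uniformly in $\theta$. Let $\xi_1,\dots,\xi_n$ be $\theta_1,\dots,\theta_n$ minus their average, and let $\sigma^2=\frac1n\sum\xi_t^2$. Then
$$Z=(1+b')U+\theta_Ta_T,$$
where $U$ is the sum of $k$ of the $\xi_t$, sampled without replacement. Since $a_T$ is an independent sign, $\Pr[Z\le0]\ge\frac12\Pr[U\le0]$. This settles the case $\sigma=0$.

Otherwise, $k\le n/2$ and Hoeffding's comparison give
$$\mathbf EU=0,\qquad\mathbf EU^2=k\sigma^2\frac{n-k}{n-1}\ge\frac{k\sigma^2}2,\qquad\mathbf EU^4\le(kn+3k^2)\sigma^4.$$
The last bound uses $\sum\xi_t^4\le n^2\sigma^4$. By the Hölder and Cauchy–Schwarz inequalities,
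$$\frac{(\mathbf EU^2)^{3/2}}{(\mathbf EU^4)^{1/2}}\le\mathbf E|U|=2\,\mathbf E\max\{-U,0\}\le2\sqrt{\mathbf EU^2\,\Pr[U<0]}.$$
Hence $\Pr[U<0]\ge k/(16(n+3k))=\Omega(1)$, and (10) concludes. □

The theorem covers early stopping, shrinkage of the final coefficients, and any refitting of them on $D$.

### 4.3. The original coefficients do worse

**Theorem 5.** *There is $\kappa'<\kappa_0(\bar\mu)$ such that the following hold for every small enough $\varepsilon$.*

*(i) On some $\varepsilon$-instance, $\epsilon(H_t)=\Omega(\varepsilon^{\kappa_1(\bar\mu)})$ for all large $t$.*

*(ii) On some $\varepsilon$-instance with optimal choices at all rounds, $\epsilon(H_t)=\Omega(\varepsilon^{\kappa'})$ for all large $t$.*

**Proof.** In both parts, $\mathcal A=\{a\}$, with $a_T=-1$ and all other entries in $\{1,-b\}$. We arrange that the partial sums $S_t=\sum_{r\le t}\alpha_ra_r$ are $O(1)$ and that $S_T<0$. Then $Z(a)<0$ for every $H_t$ with $t\ge T$.

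Adding the bounded sum $\sum_{r\ge t}\alpha_r(\pm a_r)$ to $-\ln V_t(\pm a)$ and using (2), we obtain
$$V_t(\pm a)=O\Big(\exp\Big(-\sum_{r=t}^T\ell(\mu_r)\Big)\Big),\tag{11}$$
$$-\ln V_1(a)=\sum_{t:\,a_t=1}\ell(\mu_t)+\sum_{t:\,a_t=-b}\big(P(\mu_t,b)-b\,\ell(\mu_t)\big)+O(1).\tag{12}$$
Formula (12) also holds for $-\ln V_1(-a)$, with the same index sets and $Q$ in place of $P$.

**(i)** Let $b$ attain $\kappa_1(\bar\mu)$, and take $\pi=u$. Use blocks numbered $j=n,n-1,\dots,1$, in this order. Block $j$ has $j^2$ rounds with $a_t=1$ and $\mu_t=\tanh(b\bar\alpha/j^2)$, followed by one round with $a_t=-b$ and $\mu_t=\bar\mu$. The final round $T$ follows block $1$, with $\mu_T=\bar\mu$.

Each block adds zero to $S_t$, so $|S_t|\le\bar\alpha$ and $S_T=-\bar\alpha$. By (11), $m_t=O(e^{-j\bar\ell})$ throughout block $j$. Hence $\sum m_t=O(1)$, and Lemma 3 applies.

Since $\ln\cosh z\le z^2/2$, the first sum in (12) is at most $\sum_j\bar\alpha^2/(2j^2)=O(1)$. So (9) holds with $X=P(\bar\mu,b)-b\bar\ell$ and $Y=Q(\bar\mu,b)-b\bar\ell$. Now (10) gives (i).

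**(ii)** Let $b\ge1/2$ attain $\kappa_0(\bar\mu)$. Put
$$T=3n+1,\qquad\delta=\bar\mu^2(1-\bar\mu^2)/96,\qquad\rho=\sqrt{1-\bar\mu^2/4},$$
$$\mu_t=\begin{cases}\bar\mu-\delta-\delta\rho^{T-t}&\text{if }t\equiv1\pmod3,\\ \bar\mu-\delta\rho^{T-t}&\text{otherwise.}\end{cases}$$
Group the first $3n$ rounds into consecutive triples. In the first round of each triple, set $a_t=1$. In the other two, set $a_t=1$ if $S_{t-1}\le-\bar\alpha$, and $a_t=-b$ otherwise.

By induction, $S_t\le0$ at the end of each triple. Indeed, if both later rounds use $-b$, the triple does not increase $S_t$, because $b\ge1/2$ and its first margin is its smallest. Otherwise, a later round using $1$ leaves $S_t\le0$, and this persists to the end of the triple. It follows that $|S_t|\le3\bar\alpha$ and $S_T<0$. By (11), $m_t=O(\rho^{T-t})$.

*Optimality.* The margins now increase within each triple, so its two better hypotheses must look worse until the first has been chosen. Under $\pi$, let the triples and the uniform sign $z_T$ be independent. Numbering the rounds of a triple $1,2,3$, give it the law
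$$\tfrac18\Big(1+\tfrac14z_1(\mu_3z_2+\mu_2z_3-2z_2z_3)\Big).$$
This is positive, with centered coordinates. Expanding the products shows that each $\pi_t$ has mass $1$, and gives the following means.

| Round $t$ | $z_1$ | $z_2$ | $z_3$ |
|---|---|---|---|
| First of the triple, or earlier | $\mu_1$ | $\mu_2-\frac14\mu_1\mu_3(1-\mu_2^2)$ | $\mu_3-\frac14\mu_1\mu_2(1-\mu_3^2)$ |
| Second | $0$ | $\mu_2$ | $\mu_3$ |
| Third | $\frac14\mu_2\mu_3$ | $0$ | $\mu_3$ |
| Later | $0$ | $0$ | $0$ |

For $r\ne t$, the value $\frac12(e_{t,r}+\mathbf E_{\pi_t}z_r)$ in (8) is nonnegative, and falls under one of three cases.

* If $r<t$, it is at most $\bar\mu/8$.
* If $r>t$ is second or third in a triple that starts at $t$ or later, it is at most $\bar\mu-3\delta\le\mu_t-\delta$.
* For any other $r>t$, it equals $\mu_r\le\mu_t-\delta(1-\rho)\rho^{T-r}$.

The error in (8) is $O(\tau)$ in general, and $O(\tau\rho^{T-r})$ for $r>t$. A small constant $\tau$ therefore makes every $h_t$ optimal.

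*Masses.* Let $\alpha'=\alpha(\bar\mu-\delta)$ and $\ell'=\ell(\bar\mu-\delta)$, and let $J$ count the entries equal to $-b$. Boundedness of $S_T$ gives
$$n\alpha'+(2n-J)\bar\alpha=Jb\bar\alpha+O(1).$$
Thus $J=\lambda n+O(1)$ for a constant $\lambda>0$. The first sum in (12) is
$$n\ell'+(2n-J)\bar\ell+O(1)=Jb\bar\ell-\zeta n+O(1),\qquad\zeta=\alpha'\bar\ell/\bar\alpha-\ell'.$$
Strict convexity of $\ln\cosh$ gives $\zeta>0$. So (9) holds with
$$X=\lambda P(\bar\mu,b)-\zeta,\qquad Y=\lambda Q(\bar\mu,b)-\zeta,$$
and $X>0$ by (11). Since $P<Q$, the ratio $\kappa'=X/Y$ is smaller than $P/Q=\kappa_0(\bar\mu)$. Now (10) gives (ii). □

## 5. Conclusion

Theorems 2, 4 and 5 establish Table 1. The original leveraging coefficients of AdaBoost$_{\mathbb R}$ reach the Bayes risk under uniform noise. Under general noise, they lose a polynomial factor against the best coefficients, for every bound on the margins. Those of $L_T^{\kappa_0}$ attain the best worst-case order of any linear vote, using only the margins. The nonlinear vote $G_T$ closes the remaining gap. For rules and decision trees, it only changes the values stored at the leaves, and for binary hypotheses it is discrete AdaBoost.

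These results concern the risk under the distribution on which boosting is run. They do not address sampling error, and the hard domains are worst-case constructions. One exponent is left undetermined: that of the original coefficients with an *optimal* weak learner. We have shown that it is at least $\kappa_1$ and strictly below $\kappa_0$.
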